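# How Much Can Correlated Biomarkers Improve Dynamic Prediction? Sharp Bounds for Joint Models with a Shared Latent Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biomarkers from one biological pathway are often modeled as noisy readings of a shared latent trajectory that drives the hazard of a clinical event. We ask how much the dynamic prediction of that event can improve when further biomarkers are added. We show that a random-intercept model gives the sharp upper bound, simultaneously for all convex measures of predictive value. This holds for any number of principal components, any visit schedule and any baseline hazard, and it accounts for the selection of survivors at the time of prediction. In particular, a second equally precise biomarker reduces a patient's expected prediction error by at most one third, and three such biomarkers can never halve it. No classifier based on two of them has a misclassification rate below the Brier score achieved with one. A further bound accounts for the size of the hazard ratio. The results are illustrated with published estimates from a lung transplant study.

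*Key words:* Brier score; Convex order; Dynamic prediction; Joint model; Reduced rank principal component model.

## 1 Introduction

When several biomarkers of the same disease process are available, an investigator must decide whether to measure one of them or all. An example is the lung transplant study analyzed by Li et al. (2021), where two highly correlated chemokines, MIG and IP10, were used to predict chronic lung allograft dysfunction (CLAD). These authors modeled both chemokines through one reduced rank latent trajectory and linked it to the event by a Cox model. They reported an absolute prediction error of 0.33 with either chemokine and 0.26 with both, an improvement of 21%. In such a model the second biomarker carries no new biological signal, and serves only to reduce measurement error. It is therefore natural to ask how large an improvement the model permits.

Methods for estimating the accuracy of dynamic predictions are well developed; see Henderson et al. (2002) and Proust-Lima and Taylor (2009). The value of an added correlated marker has been studied for binary outcomes, largely under binormal models (Bansal and Pepe, 2013; Demler et al., 2013). These calculations do not cover joint models, where the risk is a nonlinear functional of a trajectory and the random effects of survivors are not normal. The best general bound we know follows from Theorem 2.4 of Klartag and Putterman (2023). That theorem makes the cohort error concave in the noise variance, so that multiplying the measurement precision by $K$ leaves at least a fraction $1/K$ of the error.

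In this paper we determine the largest possible gain for any patient history. The fraction of the error that must remain is $(2/\pi)\arccos(1-1/K)$, which is of order $K^{-1/2}$. This follows from a sharp comparison of the entire distribution of the updated prediction with its counterpart in a random-intercept model.

Our tools come from Gaussian analysis. If no events precede the time of prediction and the hazard ratio tends to infinity, the comparison reduces to the noise stability theorem of Borell (1985); see Eldan (2015) for a martingale proof covering higher moments. The idea of bounding a gradient on a transformed scale is that of Bakry and Ledoux (1996), and Mossel and Neeman (2015) used it to study noise stability. What we add is a comparison for Bayesian updating among survivors, with sharp dependence on the hazard ratio, and its consequences for nested sets of biomarkers.

Section 2 describes the model and states the bounds. Section 3 applies them to the lung transplant study. Section 4 examines three random effects distributions, and Section 5 contains a discussion. All proofs are in the Appendix.

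## 2 MODEL AND PREDICTION BOUNDS

### 2.1 The Joint Model

We use the model of Li et al. (2021) and suppress the subject index. The biomarkers $j=1,\ldots,J$, the latent trajectory and the hazard of the event time $T$ are given by

$$
\begin{aligned}
Y_j(u)&=X_j(u)^\top\beta_{0j}+m(u)\beta_{1j}+\epsilon_j(u),\\
m(u)&=b(u)^\top\theta+b(u)^\top\Theta\alpha,\\
\lambda(u\mid\alpha)&=\lambda(u)\exp\{Z(u)^\top\eta+\gamma m(u)\}.
\end{aligned}\tag{1}
$$

Here $b$ is a spline basis, $\alpha\sim N_k(0,D)$ holds the principal component scores, and the errors are independent $N(0,\sigma_j^2)$. Write

$$\xi=D^{-1/2}\alpha,\qquad a(u)=D^{1/2}\Theta^\top b(u),$$

so that the random part of $m(u)$ is $a(u)^\top\xi$. Predictions are evaluated at the true parameter values.

### 2.2 Dynamic Prediction

Consider a patient at risk at time $s$, and let $B=I(T\le s+t)$. Divide the readings taken up to time $s$ into an *initial* set and an *added* set. Let $\mathcal H$ consist of the covariates, all visit times up to $s$, the initial readings and the fact that the patient is at risk. The predicted risks before and after the addition are

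$$p=E(B\mid\mathcal H),\qquad P=E(B\mid\mathcal H,\text{ added readings}).$$

Their expected absolute errors are

$$
e_1=E(|B-p|\mid\mathcal H)=2p(1-p),\qquad
e_2=E(|B-P|\mid\mathcal H)=2E\{P(1-P)\mid\mathcal H\}.
$$

Each is twice the corresponding Brier score. Their averages over the risk set, $\mathrm{err}_1$ and $\mathrm{err}_2$, are the population values of the criterion used by Li et al. (2021).

The initial readings have information matrix

$$M=\sum_{(j,u)\ \text{initial}}\frac{\beta_{1j}^2}{\sigma_j^2}\,a(u)a(u)^\top ,$$

and $M'$ is defined in the same way for the added readings. Let $\nu\ge0$ and $L\ge0$ be any numbers such that

$$
M'\preceq\nu(I+M),\qquad
\gamma^2a(u)^\top(I+M)^{-1}a(u)\le L^2\quad(s<u\le s+t),\tag{2}
$$

where $\preceq$ is the positive semidefinite order. Put $\rho=\nu/(1+\nu)$.

Both quantities have a simple meaning in the longitudinal submodel. The number $L$ bounds the log hazard ratio per residual standard deviation of the trajectory, given the initial readings. The number $\rho$ bounds the fraction of residual variance that the added readings can remove.

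We say that the *precision ratio* is at most $K$ if $M'\preceq(K-1)M$. In that case (2) holds with $\rho=1-1/K$. If all biomarkers are measured at the same visits, one may take $K$ to be the sum of $\beta_{1j}^2/\sigma_j^2$ over all biomarkers, divided by the same sum over the initial ones. Passing from one to $J$ equally precise biomarkers gives $K=J$.

### 2.3 Bounds on the Gain in Accuracy

Throughout, $N$ is standard normal with distribution function $\Phi$. Let

$$G(z)=1-\exp(-e^z),\qquad G_\sigma(z)=E\,G(z+\sigma N).$$

Given $p$, let $c$ solve $G_L(c)=p$, and define

$$P^*=G_{L\sqrt{1-\rho}}\big(c+L\sqrt\rho\,N\big).\tag{3}$$

This is the updated risk when the log cumulative hazard is $N(c,L^2)$ and the added readings explain a fraction $\rho$ of its variance.

The results below assume conditions (C1)–(C3) of the Appendix. These allow visit times and dropout to depend on earlier initial readings.

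**Theorem 1.** *For every continuous convex function $\varphi$ on $[0,1]$,*

$$E\{\varphi(P)\mid\mathcal H\}\le E\,\varphi(P^*).$$

*For each $p\in(0,1)$, $L>0$ and $\rho\in(0,1)$, there are a random-intercept model of the form (1) and a history for which equality holds for all $\varphi$.*

Thus neither extra principal components nor selection of survivors can make the added readings more useful than they are in (3). The theorem covers the Brier score and the logarithmic score. Taking $\varphi(P)=(P-z)_+$, it also covers the net benefit of treating patients whose risk exceeds any threshold $z$. With an empty initial set, it gives a sharp ceiling on the value of the whole biomarker history.

For explicit bounds, define

$$
c_K=\frac2\pi\arccos\Big(1-\frac1K\Big),\qquad
d_K=\frac2\pi\arcsin\frac1{\sqrt K},\qquad
\kappa_0=\max_{y>0}\frac{y^2}{e^y-1}\approx0.6476 .
$$

**Theorem 2.** *The following hold for every history.*

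*(a) $e_2\ge(2/\pi)\arccos(\rho)\,e_1$. In particular, if the precision ratio is at most $K$, then*

$$e_2\ge c_K\,e_1 .$$

*(b) If the precision ratio is at most $K$, where $K\ge2$, then every prediction $Q\in[0,1]$ based on $\mathcal H$ and the added readings satisfies*

$$E(|B-Q|\mid\mathcal H)\ge d_K\,e_1 .$$

*(c) The relative gain satisfies*

$$\frac{e_1-e_2}{e_1}\le\rho\,\frac{\kappa_0L^2}{1+\kappa_0L^2}.$$

*When the same constants apply to all patients, these inequalities also hold on average over the risk set.*

Parts (a) and (b) involve no model parameters other than the precision ratio. Since $P$ minimizes the Brier score, part (a) also limits the Brier score of any other method applied to the same data.

Part (b) is needed because absolute error is not a proper scoring rule: it can be lowered by rounding predictions to 0 or 1. For $K=2$ we have $c_2=2/3$ and $d_2=1/2$. The second value says that the misclassification rate with two equally precise biomarkers is at least $p(1-p)$, the Brier score with one.

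**Theorem 3.** *Fix $K>1$, with $K\ge2$ in statements about $d_K$.*

*(a) For individual patients, $c_K$ and $d_K$ cannot be increased, and $\kappa_0$ cannot be decreased. The constants $c_K$ and $d_K$ are also optimal for risk-set averages under (C1)–(C3).*

*(b) In cohorts without dropout, $\mathrm{err}_2/\mathrm{err}_1$ can be arbitrarily close to $K^{-1/2}$. The smallest absolute error over all rules $Q$, divided by $\mathrm{err}_1$, can be arbitrarily close to $(2K)^{-1/2}$.*

Since $\arcsin z\ge z$, we have $c_K>0.9K^{-1/2}$ and $d_K>0.9(2K)^{-1/2}$. Even without dropout, therefore, the bounds are within 10% of optimal, and $d_2$ is exactly optimal.

## 3 ILLUSTRATION ON THE LUNG TRANSPLANT STUDY

We use only the estimates published by Li et al. (2021). Their loadings are 1 for MIG and 0.83 for IP10, with error variances 4.47 and 2.87. The precisions are thus 0.224 and 0.240 per reading. Starting from either chemokine, $K\le2.073$, so we may take $\rho=0.518$. By Theorem 2(a), adding the other chemokine reduces the error by at most 35%. The reported 21% is within this limit.

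The estimated association $\hat\gamma=0.22$ is more restrictive. Let $v$ be the largest variance of $m(u)$ in the prediction window. We may take $L^2=\hat\gamma^2v$, and Theorem 2(c) bounds the relative gain by

$$0.518\times\frac{0.0313\,v}{1+0.0313\,v}.$$

A gain of 21% requires $v$ to be about 22 or more.

The value of $v$ is not tabulated. However, the reported correlation of 0.6 between the chemokines corresponds to a latent variance of about 6.5, pooled over visits. If the variance in the prediction window is similar, the gain cannot exceed 9%. At the upper confidence limit $\gamma=0.42$, the same calculation gives 22%.

The published comparison involves separately fitted models and is subject to sampling error, so it does not contradict our bounds. The calculation does suggest that, at the fitted values, reduced measurement error accounts for less than half of the reported gain. Differences in calibration could contribute to the rest. For example, a patient with risk 0.2 has expected absolute error 0.32 under the correct prediction and 0.20 under the prediction zero.

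## 4 EXAMPLES

We consider three distributions for the random effects. All calculations are analytic.

**Model 1 (normal random intercept).** Let $m(u)=\alpha\sim N(0,1)$, with no covariates and one visit at time 0. The initial and added readings have precisions $\kappa$ and $(K-1)\kappa$. The baseline hazard is zero before $s$ and integrates to 1 over $(s,s+t]$. This model yields all the sharpness statements in Section 2.3. Table 1 gives the resulting constants.

**Table 1.** Fraction of the initial error that remains at precision ratio $K$.

| | $K=2$ | $K=3$ | $K=4$ | $K=9$ |
|---|---|---|---|---|
| Updated risk: sharp lower bound $c_K$ | 0.667 | 0.535 | 0.460 | 0.303 |
| Updated risk: approached without dropout | 0.707 | 0.577 | 0.500 | 0.333 |
| Any rule: sharp lower bound $d_K$ | 0.500 | 0.392 | 0.333 | 0.216 |
| Any rule: approached without dropout | 0.500 | 0.408 | 0.354 | 0.236 |

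For two equally precise biomarkers with correlation $r$, measured at one visit, $\rho=r/(1+r)$. The supremum of the relative gain is then

$$\frac2\pi\arcsin\frac r{1+r},$$

which equals 15%, 24% and 31% at $r=0.3$, $0.6$ and $0.9$. The potential relative gain *increases* with the correlation, because a precise first reading leaves less error to be removed.

**Model 2 (skewed scores).** Li et al. (2021) also simulated centered Gamma scores with shape parameters 2 and 3. These have log-concave densities and are covered by the following result.

**Proposition 1.** *The bounds in Theorem 2 involving $c_K$ and $d_K$ remain valid if $\alpha$ has any log-concave density.*

**Model 3 (two latent classes).** Some restriction on the distribution is necessary. In Model 1, take $\kappa=1$, let $\alpha=\pm\delta$ with equal probabilities, and let $\gamma\to\infty$. In the limit $B=I(\alpha>0)$. Since $\min(p,1-p)\le2p(1-p)\le2\min(p,1-p)$, we obtain

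$$\frac{\mathrm{err}_2}{\mathrm{err}_1}\le\frac{2\Phi(-\delta\sqrt K)}{\Phi(-\delta)}.$$

For every $K>1$, this tends to zero as $\delta\to\infty$. No positive universal bound holds for latent class models.

## 5 DISCUSSION

We have found the largest gain in dynamic prediction that added biomarkers can provide when they share a latent trajectory. The bounds can be evaluated before a new assay is run, given its anticipated precision. They also serve as a model check. Suppose a second equally precise biomarker lowers the population Brier score of the optimal prediction by more than one third. Then the two biomarkers cannot follow model (1) with log-concave scores under (C1)–(C3), whatever the rank.

Our results have limitations. They concern population accuracy and normal measurement errors. For cohorts without dropout, we have not determined the exact constant for the updated risk: it lies between $c_K$ and $K^{-1/2}$.

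The proofs use only that the readings and the log hazard are affine in the scores. Theorem 1 therefore extends to slope effects and to several pathways, with $M$, $M'$ and $L$ computed from the stacked scores. A biomarker from a new pathway typically has no finite precision ratio, which is why it can improve prediction by much more.

## Appendix

### A.1 Assumptions and Preliminary Lemmas

We assume the following.

**(C1)** The covariate paths are external, independent of $\xi$, and known through time $s+t$. The measurement errors are independent of the covariates, $\xi$ and $T$.

**(C2)** The function $a$ is bounded. The function $\lambda(u)\exp\{Z(u)^\top\eta+\gamma b(u)^\top\theta\}$ is integrable on $[0,s+t]$ and has positive integral on $(s,s+t]$.

**(C3)** While the patient is event-free, visits and censoring up to time $s$ may depend on the covariates, earlier visit times and earlier initial readings. They are otherwise independent of $\xi$, the errors and $T$.

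Call a random vector $X$ *strongly log-concave* if its density is proportional to $\exp\{-|x|^2/2-U(x)\}$, where $U$ is convex and may take the value $+\infty$. We use the following isoperimetric inequality (Bakry and Ledoux, 1996; it also follows from Caffarelli, 2000). For such an $X$, every nonempty closed set $A$ and every $\delta\ge0$,

$$\Pr\{\operatorname{dist}(X,A)\le\delta\}\ge\Phi\big[\Phi^{-1}\{\Pr(X\in A)\}+\delta\big].\tag{A.1}$$

Write $S\le_{cx}S'$ if $E\varphi(S)\le E\varphi(S')$ for all convex $\varphi$. For integrable variables, this is equivalent to equal means together with $E(S-z)_+\le E(S'-z)_+$ for all $z$.

**Lemma 1.** *Let $X$ be strongly log-concave, let $h$ be $\sigma$-Lipschitz with $\sigma>0$, and let $R$ be strictly increasing and Lipschitz. If $ER\{h(X)\}=ER(c+\sigma N)$, then*

$$R\{h(X)\}\le_{cx}R(c+\sigma N).$$

**Proof of Lemma 1.** We use the single-crossing argument of Karlin and Novikoff (1963). Let $F$ and $F^*$ be the distribution functions of $h(X)$ and $c+\sigma N$.

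Suppose $F(z)\ge F^*(z)$. The $\delta$-neighborhood of $\{h\le z\}$ lies in $\{h\le z+\sigma\delta\}$, so (A.1) gives

$$F(z+\sigma\delta)\ge F^*(z+\sigma\delta)\qquad(\delta\ge0).$$

Hence $F^*-F$ changes sign at most once, from positive to nonpositive.

Equality of means gives $\int(F^*-F)\,dR=0$. It follows that, for every $z$,

$$E[R\{h(X)\}-R(z)]_+-E[R(c+\sigma N)-R(z)]_+=\int_z^\infty(F^*-F)\,dR\le0 .$$

Indeed, to the right of the crossing the integrand is nonpositive. To the left, the integral equals $-\int_{-\infty}^z(F^*-F)\,dR$, which is nonpositive. Thresholds outside the range of $R$ give equality. ∎

Taking $R$ to be the identity and $h$ linear, we obtain for every unit vector $e$

$$e^\top(X-EX)\le_{cx}N,\qquad\text{and hence}\qquad\operatorname{Cov}(X)\preceq I.\tag{A.2}$$

**Lemma 2.** *Let $X$, $h$ and $\sigma$ be as in Lemma 1, and let $c$ solve $G_\sigma(c)=EG\{h(X)\}$. Then*

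$$\big|\operatorname{Cov}[X,G\{h(X)\}]\big|\le\sigma G_\sigma'(c).$$

**Proof of Lemma 2.** Define

$$\psi(z)=\int_0^zG(c+\sigma y)\,dy,\qquad\psi^*(q)=\sup_z\{qz-\psi(z)\}.$$

Both functions are convex. Since $G$ has integrable tails, $\psi^*$ is finite and continuous on $[0,1]$. We have $qz\le\psi(z)+\psi^*(q)$, with equality when $q=G(c+\sigma z)$.

Fix a unit vector $e$ and put $S=e^\top(X-EX)$. By (A.2) and Lemma 1 with $R=G$,

$$
\begin{aligned}
E[S\,G\{h(X)\}]&\le E\psi(S)+E\psi^*[G\{h(X)\}]\\
&\le E\psi(N)+E\psi^*\{G(c+\sigma N)\}\\
&=E\{N\,G(c+\sigma N)\}=\sigma G_\sigma'(c).
\end{aligned}
$$

The last step is Gaussian integration by parts. Taking the supremum over $e$ completes the proof. ∎

### A.2 Proofs of Theorems

**Proof of Theorem 1.** All distributions are conditional on $\mathcal H$. If $L=0$ or $\nu=0$, then $P=P^*=p$, so assume that both are positive.

*Step 1: the distribution among survivors.* Let $H_0(\xi)$ and $H_1(\xi)$ be the cumulative hazards over $[0,s]$ and $(s,s+t]$. By (C1) and (C3), the density of $\xi$ is proportional to

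$$\exp\{-\xi^\top(I+M)\xi/2+y^\top\xi-H_0(\xi)\},$$

where the vector $y$ is determined by the history. The function $H_0$ is convex, being an integral of exponentials of affine functions. Hence $x=(I+M)^{1/2}\xi$ is strongly log-concave.

The event probability given $x$ is $G\{\ell(x)\}$, where $\ell=\log H_1$. The gradient of $\ell$ with respect to $x$ is a weighted average of the vectors $\gamma(I+M)^{-1/2}a(u)$ over the prediction window. By (2), $\ell$ is $L$-Lipschitz.

*Step 2: a more informative observation.* After known terms are subtracted and the error variances are standardized, the added readings take the form $Y'=Ax+\epsilon'$. Here $\epsilon'$ is a standard normal vector, and $A^\top A\preceq\nu I$ by (2).

Let $W=\sqrt\nu\,x+\epsilon$, where $\epsilon\sim N_k(0,I)$ is independent of $x$. Without changing the joint law of $(x,Y')$, we can construct

$$Y'=AW/\sqrt\nu+\epsilon'',\qquad\epsilon''\sim N(0,\,I-AA^\top/\nu),$$

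with $\epsilon''$ independent of $(x,W)$. Put $q(w)=E[G\{\ell(x)\}\mid W=w]$. Then $P=E\{q(W)\mid Y'\}$. By Jensen's inequality, it suffices to prove that $q(W)\le_{cx}P^*$.

*Step 3: a gradient bound.* Given $W=w$, the density of $x$ is proportional to

$$\exp\{\sqrt\nu\,w^\top x-(1+\nu)|x|^2/2-U(x)\},$$

with $U$ convex. Thus $X=\sqrt{1+\nu}\,x$ is conditionally strongly log-concave. As a function of $X$, $\ell$ is Lipschitz with constant $\sigma=L\sqrt{1-\rho}$.

The Gaussian factor justifies differentiation under the integral, which gives

$$\nabla q(w)=\sqrt\rho\,\operatorname{Cov}[X,G\{\ell(x)\}\mid W=w].$$

Set $z(w)=G_\sigma^{-1}\{q(w)\}$. Lemma 2 gives $|\nabla q(w)|\le\sqrt\rho\,\sigma G_\sigma'\{z(w)\}$, and therefore

$$|\nabla z(w)|\le\sqrt\rho\,\sigma.\tag{A.3}$$

*Step 4: the distribution of the updated risk.* Let $f_W$ be the density of $W$. By (A.2), applied conditionally,

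$$-\nabla^2\log f_W(w)=I-\nu\operatorname{Cov}(x\mid W=w)\succeq\frac{I}{1+\nu}.$$

Hence $W/\sqrt{1+\nu}$ is strongly log-concave. By (A.3), $z(W)$ is a Lipschitz function of this vector with constant $\sqrt\rho\,\sigma\sqrt{1+\nu}=L\sqrt\rho$. Moreover,

$$EG_\sigma\{z(W)\}=p=G_L(c)=EG_\sigma(c+L\sqrt\rho\,N).$$

Lemma 1 with $R=G_\sigma$ now yields $q(W)\le_{cx}P^*$.

*Step 5: equality.* In Model 1, the conditional law of $\alpha$ is normal with variance $1/(1+\kappa)$, and the event probability is $G(\gamma\alpha)$. The normal updating formula shows that $P$ has the law (3), with

$$L=\frac{|\gamma|}{\sqrt{1+\kappa}},\qquad\rho=\frac{(K-1)\kappa}{1+K\kappa}.\tag{A.4}$$

Any $L>0$ and $\rho\in(0,1)$ can be obtained by choosing $\gamma$ and $K$. As the initial reading varies, $p$ ranges over $(0,1)$. ∎

**Proof of Theorem 2.** Put $h=\Phi^{-1}(p)$. Theorem 1 holds for every sufficiently large $L$, so we may let $L\to\infty$. Then $c/L\to h$, and $P^*$ converges almost surely to

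$$P^\infty=\Phi\Big(\frac{h+\sqrt\rho\,N}{\sqrt{1-\rho}}\Big).$$

By bounded convergence, $P\le_{cx}P^\infty$.

For $0\le\omega\le\pi$, let $N_1,N_2$ be standard bivariate normal with correlation $\cos\omega$, and define

$$S_\omega(p)=\Pr(N_1\le h<N_2)=\frac1{2\pi}\int_0^\omega\exp\Big(-\frac{h^2}{1+\cos u}\Big)du.\tag{A.5}$$

The integral formula holds because the derivative of the bivariate normal distribution function with respect to the correlation is its density (Plackett, 1954). In particular,

$$S_{\pi/2}(p)=p(1-p),\qquad S_\pi(p)=\min(p,1-p).$$

The integrand in (A.5) is nonincreasing in $u$, so

$$S_\omega(p)\ge\frac{2\omega}\pi\,p(1-p)\qquad(0\le\omega\le\pi/2),\tag{A.6}$$

with equality at $p=1/2$.

With $N$ independent of $(N_1,N_2)$, the variables $\sqrt{1-\rho}\,N_i-\sqrt\rho\,N$ are standard normal and have correlation $\rho+(1-\rho)\cos\omega$. Conditioning on $N$ therefore gives

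$$ES_\omega(P^\infty)=S_{\omega'}(p),\qquad\sin(\omega'/2)=\sqrt{1-\rho}\,\sin(\omega/2).\tag{A.7}$$

For (a), take $\omega=\pi/2$, so that $\omega'=\arccos\rho$. Since $S_{\pi/2}$ is concave,

$$e_2\ge2ES_{\pi/2}(P^\infty)=2S_{\omega'}(p)\ge\frac{2\omega'}\pi\,e_1 .$$

The choice $\rho=1-1/K$ gives $c_K$.

For (b), take $\omega=\pi$ and $\rho=1-1/K$. Then $\omega'=2\arcsin K^{-1/2}\le\pi/2$. Given all readings, the expected absolute error of $Q$ is at least $\min(P,1-P)$. Since $S_\pi$ is concave,

$$E(|B-Q|\mid\mathcal H)\ge ES_\pi(P^\infty)=S_{\omega'}(p)\ge\frac{\omega'}\pi\,e_1=d_Ke_1 .$$

For (c), Theorem 1 gives

$$e_1-e_2=2\operatorname{Var}(P\mid\mathcal H)\le2\operatorname{Var}(P^*).$$

Let $V=\operatorname{Var}\{G(c+LN)\}$. Passing from $G(c+LN)$ to $P^*$ multiplies its $d$th Hermite coefficient by $\rho^{d/2}$. Hence $\operatorname{Var}(P^*)\le\rho V$.

With $y=e^z$, we have

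$$\frac{G'(z)^2}{G(z)\{1-G(z)\}}=\frac{y^2}{e^y-1}\le\kappa_0 .$$

The Gaussian Poincaré inequality now gives

$$V\le L^2E\,G'(c+LN)^2\le\kappa_0L^2\{p(1-p)-V\}.$$

Solving for $V$ proves (c). Averaging over histories proves the final assertion. ∎

**Proof of Theorem 3.** We use Model 1, for which $P$ has the law (3) with parameters (A.4).

For (a), choose the history with $p=1/2$. Let $\gamma\to\infty$ and then $\kappa\to\infty$. The law of $P$ tends to that of $P^\infty$ with $\rho=1-1/K$, and (A.6) is an equality. Both $c_K$ and $d_K$ are therefore approached, the latter by the rule $Q=I(P>1/2)$.

For fixed parameters, the error ratios are continuous in $p$. Take $s>0$, and censor before time $s$ all patients whose initial reading gives $|p-1/2|>\delta$. This is permitted by (C3). As $\delta\to0$, the risk-set ratios converge to those at $p=1/2$.

For $\kappa_0$, fix $p=G(z_0)$, where $e^{z_0}$ maximizes $y^2/(e^y-1)$, and let $L\to0$. Then

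$$\operatorname{Var}(P^*)=\rho L^2G'(z_0)^2\{1+o(1)\},$$

so the relative gain is $\rho\kappa_0L^2\{1+o(1)\}$.

For (b), use no censoring and let $\gamma\to\infty$ with $\kappa$ fixed. Since $G(\gamma\alpha)\to I(\alpha>0)$ in $L^1$, the errors converge to those for $B=I(\alpha>0)$. In that limit, $h=\Phi^{-1}(p)$ is $N(0,\kappa)$, and given $h$ the updated risk has the law of $P^\infty$.

As $\kappa\to\infty$, dominated convergence and (A.5) give

$$\sqrt{2\pi\kappa}\;ES_\omega\{\Phi(h)\}\longrightarrow\int_{-\infty}^\infty S_\omega\{\Phi(h)\}\,dh=\sqrt{\frac2\pi}\,\sin\frac\omega2 .$$

The same holds along convergent sequences of angles, because $S_\omega\le S_\pi$ and $S_\pi\circ\Phi$ is integrable. Combining this with (A.7) and $1-\rho\to1/K$, the two ratios tend to

$$\frac{K^{-1/2}\sin(\pi/4)}{\sin(\pi/4)}=K^{-1/2}\qquad\text{and}\qquad\frac{K^{-1/2}}{2\sin(\pi/4)}=(2K)^{-1/2}.\qquad∎$$

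**Proof of Proposition 1.** Write the random part of the trajectory as $a(u)^\top\xi$, where $\xi$ now has a log-concave density. Multiply that density by $\exp(-\varepsilon|\xi|^2/2)$ and renormalize.

Steps 1–4 of the proof of Theorem 1 apply with $\varepsilon I+M$ in place of $I+M$, with $\nu=K-1$ and some finite $L$. The bounds involving $c_K$ and $d_K$ follow as before.

As $\varepsilon\to0$, the joint law of $B$ and the added readings, given $\mathcal H$, converges in total variation. Hence $p$ converges. The minimal Brier score and the minimal absolute error also converge, since each is an infimum of expectations of losses bounded by 1. The inequalities pass to the limit. ∎
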